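# THE HÖLDER CONSTANT OF A KERNEL DENSITY ESTIMATOR UNDER DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a kernel density estimator $f_n$ averages out the roughness of its kernel. The kernel $K$ has bounded support and is Hölder continuous of index $\tau$. The data form a stationary causal process with a finite moment and with continuous predictive densities that vanish at infinity and have an integrable supremum. No rate of decay of dependence is assumed. If $b_n\to0$ and $nb_n/\log n\to\infty$, then $b_n^\tau$ times the Hölder constant of $f_n$ converges almost surely to $\rho_\tau(K)\max f$, where $\rho_\tau(K)$ depends only on the kernel. For a smooth density, some deterministic bandwidth sequence tending to zero gives consistency in the Hölder seminorm if and only if $\rho_\tau(K)=0$. For $\tau=1$ this means that $K'$ agrees almost everywhere with a Riemann integrable function. For $\tau<1$ we give sufficient conditions for both alternatives. We also bound the modulus of continuity of the centered estimator simultaneously at all scales below the bandwidth.

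2010 AMS *Mathematics subject classification.* Primary 62G07, 60F15, Secondary 60G10.

*Keywords and phrases.* Kernel density estimators, Hölder norm, moduli of continuity, predictive densities.

## 1. Introduction

Let $\{\varepsilon_n\}_{n\in\mathbb Z}$ be independent and identically distributed (iid), and put $\mathcal F_n=(\ldots,\varepsilon_{n-1},\varepsilon_n)$. Following Wu [14], we study real processes of the form
$$X_n=J(\mathcal F_n),\tag{1.1}$$
with $J$ measurable. The marginal density $f$ is estimated by
$$f_n(x)=\frac1{nb_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{b_n}\Big),$$
and the local oscillations of the error are measured by
$$G_n=\sqrt{nb_n}\,(f_n-Ef_n),\qquad \Delta_n(\delta)=\sup_{|x-y|\le\delta}|G_n(x)-G_n(y)|.$$

For iid data, the uniform behavior of $f_n$ is well understood, see e.g., [2, 3, 9]. Schuster [7] and Silverman [8] treated derivatives of $f_n$ under regularity conditions on the derivatives of $K$. For (1.1), Wu [15] bounded the oscillations of the empirical process, and Wu, Huang and Huang [16] bounded $\sup|G_n|$. Xiao and Yin [17] studied $\Delta_n$ for kernels that are only Hölder continuous of index $\tau$. They considered one sequence $\delta_n$, not much smaller than $1/n$, and their bound carries the factor $(\delta_n/b_n)^\tau$.

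This factor suggests a question. *How large is $\sup_{\delta>0}(b_n/\delta)^\tau\Delta_n(\delta)$? In particular, can $f_n$ be consistent in the Hölder norm to which its own kernel belongs?* The triangle inequality gives the order $\sqrt{nb_n}$. The increments of $K$ have integral zero, so one might expect cancellation down to $\sqrt{\log n}$. However, the Hölder space is not separable, and the usual law of large numbers is not available.

We prove the following under Condition 2.1 below.

* The supremum equals $(\rho_\tau(K)\max f+o(1))\sqrt{nb_n}$ almost surely, for every kernel (Theorem 3.1).
* The constant $\rho_1(K)$ is a Darboux gap of $K'$. For $\tau<1$, the constant is positive if the $L^2$ modulus of $K$ is not $o(h^\tau)$. It vanishes if that modulus is $O(h^\beta)$ with $\beta>\tau$ (Theorem 3.3).
* For $\delta\le b_n$, the ratio $(b_n/\delta)^\tau\Delta_n(\delta)$ is at most of order $\min\{\sqrt{\log(nb_n/\delta)},\sqrt{nb_n}\}$, plus a dependence term (Theorem 3.6). For $\tau<1$ and Lipschitz $f$, one kernel attains this order at all scales below a negative power of $n$ (Theorem 3.8).

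Thus a rough kernel can make $f_n$ inconsistent in the Hölder norm for every deterministic bandwidth sequence tending to zero. The loss of cancellation occurs only at scales exponentially small in $nb_n$. Section 4 shows that our condition on predictive densities cannot be replaced by geometric decay of the physical dependence measure.

The closest earlier results that we know concern iid data and no shrinking bandwidth. Talagrand [10] discovered the role of Riemann integrability for translates in $L^\infty$, and our criterion for $\tau=1$ is a quantitative relative of his theorem. The profiles of Section 2 are modeled on his description of Glivenko–Cantelli classes by almost sure shattering [11]. Tian and Royset gave counterexamples [12] and sufficient conditions [13] for laws of large numbers for random Lipschitz functions and their subdifferentials. To our knowledge, the exact limit and the results for $\tau<1$ are new even for iid data. Comparing a dependent sample with an independent one is an idea of Neumann [5]. We do so with the soft local times of Popov and Teixeira [6], as was done for Markov chains in [1].

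## 2. Conditions and notation

For a function $g$ and $h>0$, write
$$[g]_\tau=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^\tau},\qquad D_hg(u)=\frac{g(u+h)-g(u)}{h^\tau}.$$
Positive constants $C,c$ may change at each occurrence and may depend on $K$ and on the law of the process. Bandwidths are deterministic, and we abbreviate $b_n$ to $b$. Let $p_i$ be the conditional density of $X_i$ given $\mathcal F_{i-1}$.

**Condition 2.1.**

(i) The density $p_1$ exists, and almost surely it is continuous and vanishes at infinity. Moreover, $E\|p_1\|_\infty<\infty$, and $E|X_1|^a<\infty$ for some $a>0$.

(ii) $K$ has bounded support, $\int K=1$, and $L:=[K]_\tau<\infty$, where $0<\tau\le1$.

(iii) $b_n\to0$ and $nb_n/\log n\to\infty$.

Under (i), $f=Ep_1$ belongs to $C_0(\mathbb R)$, and $(X_1,\ldots,X_n)$ has a Lebesgue density. Put $M=\max f$ and $H_n=\sum_{i\le n}(p_i-f)$. The ergodic theorem in the separable Banach space $C_0(\mathbb R)$ gives
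$$\|H_n\|_\infty=o_{\rm a.s.}(n).\tag{2.1}$$

For $t=(t_1,\ldots,t_m)$, let
$$S(t)=\Big[\sum_{i=1}^mK(\cdot+t_i)\Big]_\tau=\sup_{x\in\mathbb R,\,h>0}\Big|\sum_{i=1}^mD_hK(x+t_i)\Big|.$$
This is invariant under a common shift of the $t_i$, and
$$nb^{1+\tau}[f_n]_\tau=S(-X_1/b,\ldots,-X_n/b).\tag{2.2}$$

**Definition 2.2.** A bounded measurable function $w$ with bounded support is a *profile* of $K$ if, for every $m$,
$$S(t)\ge\sum_{i=1}^mw(t_i)\quad\text{for almost every }t\in\mathbb R^m.$$
Let $\rho_\tau(K)$ be the supremum of $\int w$ over all profiles.

Zero is a profile, so $\rho_\tau(K)\ge0$. Finally, put $\sigma(h)=\|K(\cdot+h)-K\|_2$. For a bounded function $g$, define the essential envelopes
$$\overline g(u)=\lim_{r\downarrow0}\operatorname*{ess\,sup}_{|v-u|<r}g(v),\qquad \underline g=-\overline{(-g)}.$$
They are upper and lower semicontinuous, respectively, and $\underline g\le g\le\overline g$ almost everywhere.

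## 3. Main results

### 3.1. Hölder oscillations of kernel density estimators

**Theorem 3.1.** *Assume conditions* (i)–(ii). *Then $\rho_\tau(K)<\infty$, and the following hold almost surely.*

(a) *For any given sequence $b_n\to0$, we have $\liminf b_n^\tau[f_n]_\tau\ge\rho_\tau(K)M$.*

(b) *Under condition* (iii),
$$\lim b_n^\tau[f_n]_\tau=\lim\frac1{\sqrt{nb_n}}\sup_{\delta>0}\Big(\frac{b_n}\delta\Big)^\tau\Delta_n(\delta)=\rho_\tau(K)M.$$

**Corollary 3.2.** *Assume conditions* (i)–(ii), *and let $f$ have a bounded, uniformly continuous derivative. If $\rho_\tau(K)=0$, then $[f_n-f]_\tau\to0$ almost surely for some sequence $b_n\to0$. If $\rho_\tau(K)>0$, then $[f_n-f]_\tau\to\infty$ almost surely for every sequence $b_n\to0$.*

**Theorem 3.3.** *Assume condition* (ii).

(a) *If $\tau=1$ and $g=K'$, then*
$$\rho_1(K)=\max\Big\{\int\overline g,\ -\int\underline g\Big\}.$$
*This vanishes if and only if $K'$ agrees almost everywhere with a Riemann integrable function.*

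(b) *If $\tau<1$, then $\rho_\tau(K)\ge L^{-1}\limsup_{h\downarrow0}h^{-2\tau}\sigma(h)^2$.*

(c) *If $\tau<1$ and $\sigma(h)=O(h^\beta)$ for some $\beta>\tau$, then $\rho_\tau(K)=0$.*

(d) *Let $\tau<1$, and let $e:(0,1]\to(0,\infty)$ be nondecreasing with $e(0+)=0$. Some kernel satisfying* (ii) *has $\sigma(h)=O(h^{\tau+e(h)})$ and $\rho_\tau(K)>0$.*

Part (d) shows that the power saving in (c) cannot be weakened. For general kernels covered by neither (b) nor (c), we have no description of the constant simpler than Definition 2.2.

We prepare the proofs with a truncation and two lemmas. Almost surely, $\max_{i\le n}|X_i|\le n^{3/a}$ for large $n$. Also, $nP(|X_1|>n^{3/a})=O(n^{-2})$. Suppose that $b\ge1/n$, and consider
$$\sum_{i\le n}\{g(x-X_i/b)-Eg(x-X_i/b)\},$$
where $g$ ranges over a uniformly bounded family supported in a fixed interval. For $|x|>n^{2+3/a}$, these sums are eventually $O(n^{-2})$, uniformly. *We may therefore always restrict $x$ to $|x|\le n^C$.*

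**Lemma 3.4.** *Assume condition* (i). *Let $b_n$ be bounded with $nb_n/\log n\to\infty$, and put $N_n=\sum_{i\le n}\delta_{X_i}$. The process can be constructed together with Poisson processes $\Pi_n$ of intensity $nf$ so that, for each fixed $A$, almost surely*
$$|N_n-\Pi_n|(B)=o(nb),\qquad N_n(B)\le Cnb\tag{3.1}$$
*for large $n$, uniformly over intervals $B\subset[-n^A,n^A]$ of length $b$. Moreover, for every continuous $g$ with bounded support,*
$$\sup_x\Big|\sum_{i\le n}\{g(x-X_i/b)-Eg(x-X_i/b)\}\Big|=o_{\rm a.s.}(nb).\tag{3.2}$$

*Proof.* We use the following fact from [6, Section 4]. Let $\eta$ be a unit rate Poisson process on $\mathbb R\times(0,\infty)$, and let $p$ be a probability density. Let $\xi$ be the first $s$ for which the graph of $sp$ meets a point of $\eta$, and let $X$ be the abscissa of that point. Delete the point and lower all the others by $\xi p$. The result is again a unit rate Poisson process, $\xi$ is standard exponential, $X$ has density $p$, and these three objects are independent.

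Take $\mathcal F_0$ independent of $\eta$. Apply this fact with $p=p_1$, draw $\varepsilon_1$ from its conditional law given $\mathcal F_0$ and $X_1$, and iterate. We obtain (1.1), together with iid exponential variables $\xi_i$ independent of the innovations. The measure $N_n$ consists of the abscissas of the points of $\eta$ on or below the graph of $\sum_{i\le n}\xi_ip_i$. Define $\Pi_n$ in the same way from the graph of $nf$.

By the ergodic theorem in $C_0(\mathbb R)$, for every $\epsilon>0$ we eventually have $\|\sum_{i\le n}\xi_ip_i-nf\|_\infty\le\epsilon n$. Then
$$|N_n-\Pi_n|(B)\le\eta\{(z,v):z\in B,\ |v-nf(z)|\le\epsilon n\}.$$
The right side is Poisson with mean at most $2\epsilon nb$, so it exceeds $4\epsilon nb$ with probability at most $e^{-c\epsilon nb}$. Similarly, $P(\Pi_n(B)>2Mnb)\le e^{-cnb}$. A grid of polynomially many intervals and the Borel–Cantelli lemma give (3.1).

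For $x$ in a fixed lattice $\gamma\mathbb Z$, (3.2) follows from (3.1) and Bernstein's inequality for $\Pi_n$. Uniform continuity of $g$ and (3.1) control the remaining $x$ as $\gamma\downarrow0$. □

Next, let
$$\mathcal D=\{\pm D_hK(x+\cdot):0\le x\le1,\ 0<h\le1\}.$$
These functions are bounded by $L$, have integral zero, and are supported in a common compact interval $I$. For iid uniform variables $U_i$ on $I$, put
$$\rho^*=|I|\limsup_{N\to\infty}\frac1NE\sup_{\psi\in\mathcal D}\sum_{i\le N}\psi(U_i)\le L|I|.$$

**Lemma 3.5.** *There is a profile $w$ with $\int w=\rho^*$.*

*Proof.* Fix a countable subfamily of $\mathcal D$ that is dense in the uniform norm. Let $\psi_N$ be its first member for which $\sum_{i\le N}\psi(U_i)$ is within $1$ of the supremum. This choice is symmetric in $U_1,\ldots,U_N$.

Along a subsequence, $|I|E\psi_N(U_1)\to\rho^*$ and $\psi_N(U_1)$ converges weakly in $L^2$. The limit is invariant under finite permutations of $U_2,U_3,\ldots$. By the Hewitt–Savage law it has the form $w(U_1)$, where $|w|\le L$ and $\int_Iw=\rho^*$. By symmetry, $\psi_N(U_i)\to w(U_i)$ weakly for every $i$. Weak limits preserve inequalities, so
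$$\sum_{i\le m}w(U_i)\le\sup_{\psi\in\mathcal D}\sum_{i\le m}\psi(U_i)\quad\text{almost surely}.$$
Set $w=0$ off $I$. Every $\psi\in\mathcal D$ also vanishes off $I$, and $\sup_{\mathcal D}\sum\psi(t_i)\le S(t)$. Hence $w$ is a profile. □

*Proof of Theorem 3.1.* Let $w$ be a profile. The sample has a joint density, so (2.2), shift invariance and Fubini's theorem give, almost surely,
$$nb^{1+\tau}[f_n]_\tau\ge\sum_{i\le n}w(x-X_i/b)\quad\text{for almost every }x.$$
Average this over $x\in B/b$, where $B$ is a fixed bounded interval. The integral $\int_{B/b}w(x-X_i/b)\,dx$ is bounded by $\|w\|_1$. It equals $\mathbf 1_B(X_i)\int w$ unless $X_i$ is within $Cb$ of an endpoint of $B$. The ergodic theorem therefore gives
$$\liminf b^\tau[f_n]_\tau\ge\frac{P(X_1\in B)}{|B|}\int w.$$
Shrink $B$ to a maximum point of $f$, and let $\int w$ tend to $\rho_\tau(K)$. This proves (a).

We now show that, for every bandwidth sequence allowed in Lemma 3.4,
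$$\limsup b^\tau[f_n-Ef_n]_\tau\le\rho^*M\quad\text{almost surely}.\tag{3.3}$$
Pairs with $|x-y|\ge b$ contribute at most $2\|f_n-Ef_n\|_\infty$, which tends to zero by (3.2). By (3.1), the other pairs contribute at most $(nb)^{-1}\max_{|j|\le n^C}Z_j+o(1)$, where $j$ is an integer and
$$Z_j=\sup_{\psi\in\mathcal D}\int\psi(j-z/b)\,\{\Pi_n(dz)-nf(z)\,dz\}.$$

Let $V_\lambda$ be the supremum over $\mathcal D$ of the sum of $\psi$ over a Poisson process of constant intensity $\lambda$ on $I$. Given $\epsilon>0$, fix $\lambda$ so large that $EV_\lambda\le(\rho^*+\epsilon)\lambda$. Since $V_\lambda$ is at most $L$ times a Poisson variable, some $\theta>0$ satisfies $Ee^{\theta V_\lambda}\le e^{\theta(\rho^*+2\epsilon)\lambda}$.

Put $k=\lceil nbM/\lambda\rceil$. The image of $\Pi_n$ under $z\mapsto j-z/b$ has intensity at most $k\lambda$. Add an independent Poisson process that raises the intensity on $I$ to exactly $k\lambda$. The added process has mean zero after compensation, and $\int\psi=0$. Hence $Z_j\le E(V_{k\lambda}\mid\Pi_n)$. Also, $V_{k\lambda}$ is at most a sum of $k$ independent copies of $V_\lambda$. Jensen's inequality gives
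$$Ee^{\theta Z_j}\le(Ee^{\theta V_\lambda})^k,\qquad P\{Z_j>(\rho^*+3\epsilon)k\lambda\}\le e^{-\theta\epsilon nbM}.$$
These probabilities are summable over $j$ and $n$, which proves (3.3).

Finally, if $b\to0$, then
$$b^\tau[Ef_n]_\tau\to0.\tag{3.4}$$
Indeed, the left side is $\sup_{x,h}|\int D_hK(u)f(x-bu)\,du|$. For bounded $h$, use $\int D_hK=0$ and the uniform continuity of $f$. For large $h$, use the bound $2M\|K\|_1h^{-\tau}$.

Part (a), (3.3) and (3.4) give $\rho_\tau(K)\le\rho^*$, and Lemma 3.5 gives equality. Part (b) follows, since $\sup_\delta\delta^{-\tau}\Delta_n(\delta)=[G_n]_\tau$. □

*Proof of Corollary 3.2.* The second assertion follows from Theorem 3.1(a), since $[f]_\tau<\infty$. For the first, (3.3) applies to each constant bandwidth $1/k$. So there are increasing integers $n_k$ such that, with this bandwidth,
$$P\Big(\sup_{n\ge n_k}[f_n-Ef_n]_\tau>1/k\Big)\le2^{-k}.$$
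Take $b_n=1/k$ for $n_k\le n<n_{k+1}$. Both $Ef_n-f$ and its derivative tend to zero uniformly, so $[Ef_n-f]_\tau\to0$. □

*Proof of Theorem* 3.3(a), (b). (a) We claim that, for every bounded Borel function $r$ and almost every $t$,
$$\operatorname*{ess\,sup}_x\{r(x)+g(x+t)\}=\operatorname*{ess\,sup}_x\{r(x)+\overline g(x+t)\}.\tag{3.5}$$
Denote the left side by $\Lambda(t)$. For rationals $s,d$, let $A=\{r>s\}$ and $B=\{\Lambda<s+d\}$. Then $g(x+t)<d$ for almost every $(x,t)\in A\times B$. Thus $g<d$ almost everywhere on $O=\{\mathbf 1_A*\mathbf 1_B>0\}$.

The set $O$ is open, because the convolution is lower semicontinuous. Hence $\overline g\le d$ on $O$. Since $x+t\in O$ for almost every $(x,t)\in A\times B$, we have $\overline g(x+t)\le d$ for almost every such pair.

If the right side of (3.5) exceeds $\Lambda(t)$, there are rationals with $s+d>\Lambda(t)$ for which $\{x:r(x)>s,\ \overline g(x+t)>d\}$ has positive measure. By the preceding paragraph, this happens only for a null set of $t$. The reverse inequality is clear, and (3.5) follows.

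Apply (3.5) to one summand at a time. For almost every $t\in\mathbb R^m$,
$$S(t)\ge\operatorname*{ess\,sup}_x\sum_ig(x+t_i)=\operatorname*{ess\,sup}_x\sum_i\overline g(x+t_i).$$
By shift invariance and Fubini's theorem, $\overline g$ is a profile. Likewise, so is $-\underline g$.

Conversely, take continuous functions $g_1\ge\overline g$ and $g_2\le\underline g$ with bounded support. For any sample and bandwidth satisfying (i) and (iii), (3.2) gives
$$\limsup b[f_n]_1\le M\max\Big\{\int g_1,\ -\int g_2\Big\}.$$
By semicontinuity, these integrals can be made arbitrarily close to those of $\overline g$ and $\underline g$. Theorem 3.1 now gives the formula. Since $\int g=0$, the constant vanishes exactly when $\overline g=\underline g$ almost everywhere. This is Lebesgue's criterion for $g$ to have a Riemann integrable version.

(b) Choose $h_j\downarrow0$ along which the upper limit is attained, and put $\psi_j=D_{h_j}K$. For a smooth test function $\phi$, we have $\int\psi_j\phi=O(h_j^{1-\tau})$. Hence $\psi_j\to0$ weak-$*$ in $L^\infty$. Passing to a subsequence, we may assume that $\psi_j^2\to v$ weak-$*$. The supports lie in a fixed interval, so $\int v=\lim h_j^{-2\tau}\sigma(h_j)^2$.

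Multiply the inequality $S(t)\ge\sum_i\psi_j(t_i)$ by the nonnegative product $\prod_i(1+\psi_j(t_i)/L)$. Taking weak-$*$ limits on $\mathbb R^m$ gives $S(t)\ge\sum_iv(t_i)/L$ almost everywhere. So $v/L$ is a profile. □

Parts (c) and (d) are proved in the next subsection.

### 3.2. Moduli of continuity

Dependence enters the finer bounds through
$$R_n=\sqrt{b_n/n}\,\sup_{|x-y|\le b_n}|H_n(x)-H_n(y)|.$$

**Theorem 3.6.** *Assume conditions* (i)–(iii). *Almost surely, for all large $n$ and simultaneously for all $0<\delta\le b_n$,*
$$\Delta_n(\delta)\le C\Big(\frac\delta{b_n}\Big)^\tau\Big(\min\Big\{\sqrt{\log(nb_n/\delta)},\sqrt{nb_n}\Big\}+R_n\Big).\tag{3.6}$$
*If $\sigma(h)=O(h^\beta)$ for some $\beta>\tau$, the minimum can be replaced by $\sqrt{\log n}$.*

**Remark 3.7.** By (2.1), $R_n=o_{\rm a.s.}(\sqrt{nb})$. So scales with $\log(1/\delta)=o(nb)$ never contribute to the limit in Theorem 3.1.

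Rates for $R_n$ follow from the predictive dependence measure $\overline\Psi_2$ of [16, 17]. Suppose that $p_1$ is continuously differentiable, $E\|p_1'\|_2^2<\infty$, and $\overline\Psi_2(n)=O(n^\alpha)$ with $1\le\alpha\le2$. Orthogonality of martingale projections gives $E\|H_n'\|_2^2\le C\overline\Psi_2(n)$, as in the proof of [17, Lemma 3.4]. Dyadic chaining gives $E\max_{k\le2^d}\|H_k'\|_2^2\le Cd^22^{\alpha d}$. By the Cauchy–Schwarz inequality and the Borel–Cantelli lemma,
$$R_n\le bn^{-1/2}\|H_n'\|_2=O_{\rm a.s.}(b\,n^{(\alpha-1)/2}\log^2n).$$

The first term stated in [17, Theorem 3.7] is $(\delta_n/b_n)^\tau\log n/\sqrt{nb_n}$. This is smaller than the one in (3.6), but it cannot hold in general. For iid data and $\delta_n=b_n=n^{-1/5}$, that theorem would give $\Delta_n(b_n)\to0$. Yet $G_n(x+b_n)-G_n(x)$ has a normal limit with variance $f(x)\sigma(1)^2$. The proof there uses the conditional variance of one summand where that of the sum is needed.

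*Proof of Theorem 3.6.* For $0<h\le1$, let
$$Z(x,h)=\sum_{i\le n}\big\{D_hK(x-X_i/b)-E[D_hK(x-X_i/b)\mid\mathcal F_{i-1}]\big\}.$$
Then
$$\frac{G_n(bx+bh)-G_n(bx)}{h^\tau}=\frac{Z(x,h)}{\sqrt{nb}}+\sqrt{\frac bn}\int D_hK(u)H_n(bx-bu)\,du.$$
The last term is at most $CR_n$ in absolute value, because $\int D_hK=0$.

By (2.1), the event $\{\|\sum_{i\le n}p_i\|_\infty\le2Mn\}$ holds eventually. On it, the predictable variance of $Z(x,h)$ is at most $2Mnb\,h^{-2\tau}\sigma(h)^2\le Cnb$. The summands are bounded by $2L$. Freedman's inequality [4] gives
$$P(|Z|\ge s,\ \text{predictable variance}\le v)\le2\exp\Big\{-\frac s{4L}\log\Big(1+\frac{2Ls}v\Big)\Big\}.\tag{3.7}$$

For $2^{-k-1}<h\le2^{-k}$, round $x$ and $h$ to a grid of mesh $2^{-k}n^{-1/\tau}$. This changes $D_hK(x-\cdot)$ uniformly by $O(1/n)$, and hence changes $Z$ by $O(1)$. There are at most $n^C2^k$ grid points. Put $\ell_k=k+\log n$. We shall use the inequality $\log(1+qy)\ge q\log(1+y)$, valid for $0\le q\le1$ and $y\ge0$.

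If $\ell_k\le nb$, take $v=Cnb$, $s=A\sqrt{nb\,\ell_k}$ and $q=\sqrt{\ell_k/(nb)}$. The exponent in (3.7) is then at most $-cA\ell_k\log(1+cA)$. For large $A$, the probabilities are summable over the grid, $k$ and $n$. If $\ell_k>nb$, use instead $|Z|\le Cnb$, which follows from (3.1) and (2.1). For large $n$, the function $h^\tau\min\{\sqrt{\log(n/h)},\sqrt{nb}\}$ is increasing on $(0,1]$. This proves (3.6).

If $\sigma(h)=O(h^\beta)$, we may take $v=Cnb\,2^{-\gamma k}$ with $\gamma=2(\beta-\tau)$. For every $k$, take $s=A\sqrt{nb\log n}$ and $q=\sqrt{\log n/(nb)}$. The exponent is now at most
$$-cA\log n\cdot\log(1+cA2^{\gamma k})\le-c'A(1+k)\log n$$
for large $A$. The union bound over all scales again converges. □

*Proof of Theorem* 3.3(c). Apply Theorem 3.6 to an iid normal sample, for which $R_n=0$. The scales $\delta\le b$ contribute $O(\sqrt{\log n})=o(\sqrt{nb})$ to the supremum in Theorem 3.1(b). By (3.2), the other scales also contribute $o(\sqrt{nb})$. □

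**Theorem 3.8.** *Let $0<\tau<1$, assume conditions* (i) *and* (iii), *and let $f$ be Lipschitz. There is a kernel satisfying* (ii), *which may depend on the law of the process and on $(b_n)$, such that almost surely, for all large $n$ and all $0<\delta\le n^{-10/(1-\tau)}$,*
$$\Delta_n(\delta)\ge c\Big(\frac\delta{b_n}\Big)^\tau\min\Big\{\sqrt{\log(nb_n/\delta)},\sqrt{nb_n}\Big\}.$$

This theorem and Theorem 3.3(d) come from one construction, a random Takagi series. Let $\phi(u)=\min(u,1-u)_+$. Let $\zeta_{k,l}$ be independent, equal to $\pm1$ with probability $q_k/2$ each and to $0$ otherwise. Put
$$T_k(u)=2^{-k\tau}\sum_{l=0}^{2^k-1}\zeta_{k,l}\,\phi(2^ku-l),\qquad T=\sum_{k\ge1}T_k.$$
Since $|T_k(u+h)-T_k(u)|\le2^{-k\tau}\min(1,2^kh)$, we have $[T]_\tau\le C$. Define $K=T+(1-\int T)K_0$, where $K_0$ is a fixed smooth density with bounded support. Then $K$ satisfies (ii), and $D_hK=D_hT+O(h^{1-\tau})$ uniformly.

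Let $E_k$ be the set of $u\in[0,1/2)$ for which the fractional part of $2^ku$ lies in $[0,1/4)\cup[1/2,3/4)$. It has measure $1/4$. Put $\kappa=4^{\tau-1}$.

**Lemma 3.9.** *Let $k$ be large and $h=2^{-k-2}$. Suppose that $t_1,\ldots,t_n$ have mutual distances at least $2^{-k/2}$, and that for some $x$ at least $m$ of the points $x+t_i$ lie in $E_k$. Let $B_m$ be a sum of $m$ independent copies of $\zeta_{k,0}$. Then, for $s>0$,*
$$P\Big(\sup_y\Big|\sum_iD_hT(y+t_i)\Big|<\kappa s\Big)\le\exp\{-\lfloor2^{k/2}/8\rfloor P(B_m\ge s)\}.$$

*Proof.* Take $y_r=x+r2^{1-k}$ for $0\le r<\lfloor2^{k/2}/8\rfloor$. The term $D_hT_k(y_r+t_i)$ involves only $\zeta_{k,l}$ and $\zeta_{k,l+1}$, where $l=\lfloor2^k(y_r+t_i)\rfloor$. These pairs of indices are disjoint for distinct $(r,i)$.

Choose $m$ indices with $x+t_i\in E_k$. For them, the term equals $\pm\kappa\zeta_{k,l}$. Condition on all coefficients other than these. The sums $\sum_iD_hT(y_r+t_i)$ then take the form $d_r+\kappa B^{(r)}$, with constants $d_r$ and independent copies $B^{(r)}$ of $B_m$. By symmetry, $P(|d_r+\kappa B^{(r)}|\ge\kappa s)\ge P(B_m\ge s)$. □

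*Proof of Theorem 3.8.* Take $q_k=1$, with the signs independent of the data. For $i<j$, condition (i) gives $P(|X_i-X_j|<n^{-4})\le Cn^{-4}$. So, for large $n$, the points $t_i=-X_i/b$ are almost surely $n^{-4}$-separated.

Choose $A$ with $P(|X_1|\le A)>1/2$. For large $n$ and every $k$,
$$\int_{-A/b}^{A/b+1}\#\{i:x+t_i\in E_k\}\,dx\ge n/8.$$
Hence some $x$ puts at least $m=\lceil c_0nb\rceil$ of the points in $E_k$.

Given $\delta$, choose $h=2^{-k-2}$ with $h\le\delta/b<2h$. Then $h^{1-\tau}\le n^{-9}$, so $2^{-k/2}\le n^{-4}$ and $\log(nb/\delta)\le Ck$. The standard lower bound for binomial tails is
$$P(B_m\ge s)\ge e^{-C(1+s^2/m)},\qquad 0\le s\le m.$$
Take $s=c_1\min\{\sqrt{mk},m\}$ with $c_1$ small, so that this probability is at least $c2^{-k/4}$. Conditionally on the data, the failure probability in Lemma 3.9 is at most $\exp(-c2^{k/4})$. This is summable over all $n$ and all $k$ with $2^{k/2}\ge n^4$.

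Replacing $T$ by $K$ changes the sum by $O(nh^{1-\tau})=o(1)$. Since $f$ is Lipschitz, centering also changes it by $O(nh^{1-\tau})$. Thus $\Delta_n(\delta)\ge h^\tau(nb)^{-1/2}(\kappa s-o(1))$, which is the asserted bound. By Fubini's theorem, it holds for almost every fixed choice of signs. □

*Proof of Theorem* 3.3(d). We may assume that $e\le\min(\tau,1-\tau)$. Put $e_k=e(2^{-k/2})$ and $q_k=k^{-4}4^{-ke_k}$, so that $q_k=2^{-o(k)}$. By Chebyshev's inequality and the Borel–Cantelli lemma, level $k$ eventually has at most $2^{k+1}q_k$ nonzero coefficients. Hence, with a random constant $C$,
$$\|T_k(\cdot+h)-T_k\|_2\le Ck^{-2}2^{-k(\tau+e_k)}\min(1,2^kh).$$
For $h\le2^{-k/2}$, this is at most $Ck^{-2}h^{\tau+e_k}$. For $2^{-k/2}<h\le1$, it is at most $Ck^{-2}h^{2\tau}$. Both bounds are at most $Ck^{-2}h^{\tau+e(h)}$, so $\sigma(h)=O(h^{\tau+e(h)})$.

Fix distinct $t_1,\ldots,t_n$, of which $m_0\ge1$ lie in $(0,1/2)$. For large $k$, averaging over $x\in[0,2^{-k}]$ shows that some $x$ puts at least $m=\lceil m_0/2\rceil$ of them in $E_k$. Now $P(B_m\ge m)=(q_k/2)^m=2^{-o(k)}$. Letting $k\to\infty$ in Lemma 3.9 gives $S(t)\ge\kappa m_0/2$ almost surely. By Fubini's theorem, $(\kappa/2)\mathbf 1_{(0,1/2)}$ is a profile for almost every choice of coefficients. □

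## 4. Applications

Consider the models
$$X_k=\varepsilon_k+Y_{k-1},\tag{4.1}$$
where $Y_{k-1}$ is a fixed measurable function of $\mathcal F_{k-1}$. Here $p_k=f_\varepsilon(\cdot-Y_{k-1})$, where $f_\varepsilon$ is the innovation density. Condition (i) holds as soon as $f_\varepsilon\in C_0(\mathbb R)$ and $X_k$ has a moment of some positive order. Under these assumptions, Theorem 3.1 gives the same limit as for iid data, however long the memory of (4.1) may be. We evaluate the limit for three kinds of kernels.

*Kernels of bounded variation.* If $\tau<1$ and $K$ satisfies (ii) and has bounded variation, then
$$\sigma(h)^2\le Lh^\tau\|K(\cdot+h)-K\|_1=O(h^{1+\tau}).$$
So $\rho_\tau(K)=0$, and the $\sqrt{\log n}$ form of Theorem 3.6 applies. This covers the kernels proportional to $(1-u^2)_+^\tau$.

*Lipschitz kernels.* The Epanechnikov and triangular kernels have $\rho_1(K)=0$. In contrast, let $\mathcal C\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. Put $K(u)=c\operatorname{dist}(u,\mathcal C)\mathbf 1_{[0,1]}(u)$, normalized to have integral one. On $\mathcal C$, the envelopes of $K'$ are $\pm c$, and $K'$ integrates to zero over each gap. Hence $\rho_1(K)=c|\mathcal C|>0$.

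*Weierstrass kernels.* Let $\tau<1$ and $W(u)=c+\sum_{k\ge0}2^{-k\tau}\cos(2^ku)$, with $c$ so large that $W>0$. Let $K=\chi W$, where $\chi\ge0$ is Lipschitz with bounded support and $\int\chi W=1$. Put $\ell=\limsup_{h\downarrow0}\|D_hW\|_\infty$. The Fourier coefficients of $D_hW$ show that $\ell>0$. We claim that
$$\rho_\tau(K)=\ell\int\chi,$$
so that no cancellation takes place at all. Uniformly in $u$ and $k$,
$$D_hK(u)=\chi(u)D_hW(u)+O(h^{1-\tau}),\qquad D_{2^{-k}h}W(u)=D_hW(2^ku)+O(h^{1-\tau}).$$
For almost every $t$, the sequence $(2^kt_1,\ldots,2^kt_m)$ is dense modulo $2\pi$, by ergodicity of doubling on the torus. Letting $k\to\infty$ along a suitable subsequence and then $h\downarrow0$ shows that $\ell\chi$ is a profile.

Conversely, for $h\le h_0(\epsilon)$ we have $|D_hK|\le(\ell+\epsilon)\chi+\epsilon\chi_0$, with a fixed continuous $\chi_0$ of bounded support. Apply (3.2) to this majorant. By (3.2) and (3.4), the scales $h>h_0$ contribute nothing to the limit. The claim follows from Theorem 3.1.

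Finally, we show that some assumption on predictive densities is needed. Let $X_k^*$ denote $X_k$ with $\varepsilon_0$ replaced by an independent copy.

**Theorem 4.1.** *Let $0<\tau<1$. There are a kernel satisfying* (ii) *with $\rho_\tau(K)=0$, and a process* (1.1) *with a triangular marginal density and $|X_k-X_k^*|\le2^{1-k}$ for $k\ge0$, such that almost surely*
$$b^\tau[f_n]_\tau\ge\tfrac12\qquad\text{for all }n\ge1\text{ and all }b\in\{1,\tfrac12,\tfrac14,\ldots\}.$$

*Proof.* Take independent uniform variables $U_k$ and fair bits $\beta_{k,r}$, $r\ge1$. Let $\nu(k,j)$ be the time at which $U$ is largest in $(k-2^j,k]$, and put
$$Y_k=\sum_{j\ge0}\ \sum_{2^j\le r<2^{j+1}}2^{-r}\beta_{\nu(k,j),r}.$$
Then $Y_k$ is uniform on $[0,1]$, and the inputs at time $0$ affect only the digits $r>k$. For $1\le k,k'\le n$, we have $P\{\nu(k,j)\ne\nu(k',j)\}\le2n2^{-j}$. By the Borel–Cantelli lemma, all differences $Y_k-Y_{k'}$ are almost surely dyadic rationals. Let $X_k=Y_k+Y_k'$, where $Y'$ is an independent copy of $Y$. This process has the form (1.1), the stated marginal and the stated coupling bound.

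Put $h_j=2^{-j^2}$ and
$$K_j(u)=h_j^\tau\sum_{l=0}^{2^j}\big(1-|u-l2^{-j}|/h_j\big)_+.$$
Let $K$ be $\sum_{j\ge3}K_j$ plus a multiple of $K_0$ that makes the integral one. The increments of $K_j$ at lag $h$ are at most $\min(h_j^\tau,h_j^{\tau-1}h)$, so $K$ satisfies (ii). The total variations $2(2^j+1)h_j^\tau$ are summable, so $\rho_\tau(K)=0$. The same bound on increments shows that $D_{h_j}K(u)\to-\mathbf 1_{[0,1]}(u)$ for every dyadic rational $u$.

The points $t_i=-X_i/b$ differ by dyadic rationals and lie in an interval of length $2/b$. Hence there is a shift $x$ for which all the $x+t_i$ are dyadic and at least $nb/2$ of them lie in $[0,1]$. Letting $j\to\infty$ gives $S(t)\ge nb/2$, and (2.2) completes the proof. □
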